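# How to lie in an ascending auction for buyer-optimal Walrasian prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the ascending auction that computes buyer-optimal Walrasian prices in a multi-unit matching market with truncated additive valuations. This auction is not truthful. We ask how one bidder should misreport when her rivals bid truthfully, and whether she can compute such a report.

Let $d$ be her demand and $H_d$ the $d$-th harmonic number. By reporting her true values and a random demand of at most $d$, she obtains in expectation a $1/H_d$ fraction of her best possible utility, without knowing anything about her rivals. This factor is asymptotically optimal even with full knowledge: it is NP-hard to tell markets where no lie pays from markets where a lie multiplies her utility by $(1-\varepsilon)\ln d$. Against $n$ known rivals, and with ties broken in her favor, an optimal report can be computed in time $L^{O(n)}$, where $L$ is the binary encoding length. Even if she values only one object, the problem is NP-hard for unbounded $n$, and the exponent must be linear in $n$ under the Exponential Time Hypothesis.

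## 1 Introduction

An auctioneer offers a set $\Omega$ of $m$ *objects*, with $b_i\ge1$ identical units of object $i$. Each buyer $j$ has a *demand* $d_j$ and a value $v_{ij}\in\mathbb Z_+$ per unit of $i$. Her valuation is *truncated additive*: a bundle is worth the total value of its $d_j$ best units. At prices $p\in\mathbb Z_+^\Omega$, a unit of $i$ has *payoff* $v_{ij}-p(i)$. A *preferred bundle* maximizes the total payoff among bundles with at most $d_j$ units in total and at most $b_i$ units of each $i$. An allocation $x$ that respects the supplies is *stable* if every buyer gets a preferred bundle. Prices that admit a stable allocation are *competitive*.

Eickhoff, McCormick, Peis, Rieken and Vargas Koch [15] give a flow-based ascending auction for this market. It ends at the minimum competitive prices, which are also the buyer-optimal Walrasian prices. They prove that these prices are monotone in the demands, and they show by example that a buyer may gain by lying. We study the question that these two findings suggest. *Which lie is best, can it be computed, and how much is lost by lying only about the demand?*

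**Reports and outcomes.** We single out a *bidder* $0$ with true values $v_{i0}$ and demand $d\ge 1$. She values $m_0\ge1$ objects positively, and her largest value is $v_{\max}$. The other buyers, her *rivals*, form the set $N=\{1,\dots,n\}$. They have positive demands and bid truthfully. All numbers are encoded in binary.

A *report* is any integral truncated additive valuation according to which the bidder answers the auctioneer. An *outcome* consists of the resulting prices and a stable allocation that sells as much as possible and leaves only units of price zero unsold. Her *utility* is her true value for her bundle minus its price. We write $\mathrm{OPT}$ for her largest utility over all reports and outcomes, so ties are broken in her favor. A report *guarantees* a utility if it yields at least that much in every outcome.

**Demand reduction.** The simplest lie is to report the true values together with a demand $k\le d$. It lowers prices by monotonicity, but it need not be optimal.

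**Example 1.** Objects $\alpha$ and $\beta$ have two units each. The bidder values both at $6$ and has demand $2$. There are three unit-demand rivals. One values only $\alpha$, at $6$. The other two value only $\beta$, at $6$ and at $3$.

Truthful bidding leads to prices $(3,3)$ and utility $6$. Here the bidder drives up the price of $\alpha$ herself, because she asks for both units whenever $\alpha$ is cheaper. Reducing her demand to $1$ leads to prices $(0,0)$ and again to utility $6$. If she reports values $(1,4)$ and demand $2$, she gets one unit of each object at prices $(0,3)$, and her utility is $9$.

### 1.1 Our contribution

In Section 2, we show that the best demand reduction guarantees $\mathrm{OPT}/\min\{H_d,H_{v_{\max}},m_0\}$, where $H_k=1+\frac12+\dots+\frac1k$. It can be approximated within $1+\varepsilon$ in polynomial time. A random demand that does not depend on the rivals achieves $\mathrm{OPT}/H_d$ in expectation.

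In Section 3, we determine the complexity of exact optimization in terms of the number of rivals. With ties broken in the bidder's favor, an optimal report can be found in time $(mn+1)^n\operatorname{poly}(L)$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be sublinear in $n$. This lower bound, and NP-hardness for unbounded $n$, hold even if the bidder values a single object, so that she only has to choose the number $k$.

In Section 4, we show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time strategy has an essentially better worst-case ratio than demand reduction. The approximation threshold is $(1\pm o(1))\ln d$ in general. It is exactly $H_V$ if all values lie in $\{0,\dots,V\}$ for a fixed $V$.

Section 5 relates our results to VCG prices, the duplication method and monotonicity.

### 1.2 Known results and related work

For unit-demand buyers the auction is that of Demange et al. [11], and truthful reporting is optimal [20]. This fails for larger demands [15, 17]. Demand reduction is a classical phenomenon in auctions of identical units [2], and misreported capacities have been studied in matching without money [22]. Babaioff et al. [3] bound the inefficiency of equilibria of the Walrasian mechanism. The monotonicity results of [15] were extended to strong gross substitutes in [16].

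Optimal bids can be computed efficiently in uniform-price auctions of identical units [4]. In simultaneous auctions, best responses to a *distribution* of bids are hard to compute [6, 10]. We are not aware of earlier results on computing best responses in the Walrasian mechanism with heterogeneous objects. Our lower bounds involve no uncertainty about the rivals.

We use several ideas from other problems. Harmonic guarantees are familiar from a seller's use of a single price or reserve price [1, 18]. Enumerating price patterns for a fixed number of agents is in the spirit of [12]. Section 3 builds on the networks of Zadeh [23] and on Disser and Skutella [14], who encode Partition in two oppositely perturbed counting networks. Our version counts in an arbitrary base with a constant number of nodes per digit, which is what gives the tight exponent.

Section 4 passes through min-buying pricing. For that problem, hardness of approximation was shown in [5, 7, 8], including a factor $\log^{1-\varepsilon}$ of the instance size under a quasi-polynomial hardness assumption [7]. We need a sharper gap and derive it directly from label cover.

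## 2 Demand reduction

### 2.1 Admissible outcomes

We use the following results on the auction.

**Theorem 2 ([15]).** *The auction returns the component-wise minimum competitive price vector $p^*$. There is a stable allocation at $p^*$ that sells as much as possible and sells out every object of positive price. No entry of $p^*$ decreases when a demand increases.*

The vector $p^*$ and such an allocation can also be computed in polynomial time by linear programming. We call $(p,x)$ an *equilibrium* if $x$ is stable at $p$ and sells out every object of positive price. The next observation is standard.

**Observation 3.** *If $(p,x)$ and $(q,y)$ are equilibria, then so is $(q,x)$.*

*Proof.* Let $\mathcal L(q)$ be the sum of $q^Tb$ and the buyers' maximum total payoffs at $q$. The welfare $w(x)=\sum v_{ij}x_{ij}$ is at most $\mathcal L(q)$, with equality exactly if $(q,x)$ is an equilibrium. Now $w(x)\le\mathcal L(q)=w(y)\le\mathcal L(p)=w(x)$. ∎

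A preferred bundle of buyer $j$ contains no unit of negative payoff. Moreover, for every object $i$ with $x_{ij}<b_i$,

$$v_{ij}-p(i)\le v_{i'j}-p(i')\ \text{ if } x_{i'j}>0,\qquad v_{ij}-p(i)\le0\ \text{ if } j \text{ holds fewer than } d_j \text{ units}.\tag{1}$$

We call the bidder's true payoff $v_{i0}-p(i)$ her *margin* on $i$. A pair $(p,x)$ is *admissible* if $x$ respects the supplies, every rival has a preferred bundle, and the bidder holds at most $d$ units, all of positive margin. Every outcome becomes admissible when we discard some of her units, and this can be done without lowering her utility. The converse holds as well.

**Lemma 4.** *Given an admissible pair $(p,x)$, one can compute in polynomial time a report with an outcome that gives the bidder at least the same utility. Hence $\mathrm{OPT}$ is the maximum utility over admissible pairs.*

*Proof.* Replace the bidder by one auxiliary buyer for each $i$ with $x_{i0}>0$. This buyer has demand $x_{i0}$ and values only $i$, at $p(i)+1$. Then $p$ is competitive, so Theorem 2 gives an outcome $(p',x')$ with $p'\le p$. In it, each auxiliary buyer gets exactly $x_{i0}$ units of her object.

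Now let the bidder report value $p'(i)+1$ for these objects, value $0$ otherwise, and demand $\sum_ix_{i0}$. After merging the auxiliary buyers, $(p',x')$ is an equilibrium of the reported market that sells as much as possible. Its minimum prices satisfy $p^*\le p'$, and $(p^*,x')$ is an outcome by Observation 3. ∎

### 2.2 The guarantee

Let $U(k)$ be the bidder's utility if she reports her true values and demand $k\le d$. It is her maximum payoff from at most $k$ units at the final prices, so it does not depend on tie-breaking.

**Theorem 5.**

1. *We have $\max_{k\le d}U(k)\ge\mathrm{OPT}/\min\{H_d,H_{v_{\max}},m_0\}$. In particular, demand reduction is optimal if $m_0=1$.*
2. *If $k\in\{1,\dots,d\}$ is drawn with probability $1/(kH_d)$, then $\mathbb E[U(k)]\ge\mathrm{OPT}/H_d$.*
3. *For $\varepsilon>0$, a demand $k'\le d$ with $(1+\varepsilon)U(k')\ge\max_{k\le d}U(k)$ can be found in time polynomial in $L$ and $1/\varepsilon$.*

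Let $W(k)$ be the maximum welfare when the bidder has her true values and demand $d_0=k$, that is,

$$W(k)=\max\Big\{\sum_{i,j}v_{ij}x_{ij}\ \Big|\ \sum_jx_{ij}\le b_i,\ \sum_ix_{ij}\le d_j,\ x\ge0\Big\}.$$

This is a transportation problem with integral data, so $W$ is concave and linear between consecutive integers. Its slopes $\lambda_k=W(k)-W(k-1)$ are integers with $v_{\max}\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. Two lemmas show that demand reduction collects the margin $\lambda_k$ on $k$ units, and that no report does better on its $k$-th best unit.

**Lemma 6.** *For $1\le k\le d$ we have $U(k)\ge k\lambda_k$.*

*Proof.* Assume $\lambda_k>0$. The dual program minimizes $q^Tb+\sum_j\pi_jd_j$ subject to $q(i)+\pi_j\ge v_{ij}$ and $q,\pi\ge0$. Take an integral optimal dual solution for $d_0=k-\frac12$. Since $W$ is linear on $[k-1,k]$, it has $\pi_0=\lambda_k$ and is also optimal for $d_0=k$.

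Let $y$ be an integral optimal allocation for $d_0=k$. By complementary slackness, buyer $j$ holds only units of payoff $\pi_j$ at prices $q$, and she holds $d_j$ units if $\pi_j>0$. No unit gives her a payoff above $\pi_j$. Thus $y$ is stable at $q$, and the bidder holds $k$ units of margin $\lambda_k$. By Theorem 2, the auction ends at prices $p^*\le q$, where this bundle has payoff at least $k\lambda_k$. ∎

**Lemma 7.** *If the bidder holds $k$ units of margin at least $\mu$ in an admissible pair $(p,x)$, then $\lambda_k\ge\mu$.*

*Proof.* Discard her other units, and let $y$ be an integral optimal allocation for $d_0=k-1$. Regard $x-y$ as a flow, with an arc $j\to i$ if $x_{ij}>y_{ij}$ and an arc $i\to j$ if $x_{ij}<y_{ij}$. The bidder has positive net outflow. Hence there is a simple path $0,i_1,j_1,i_2,j_2,\dots$ to a node with positive net inflow. This node is either an object $i_r$ that is not sold out in $y$, or a rival $j_r$ who holds fewer than $d_{j_r}$ units in $x$.

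Changing $y$ by one unit along the path gives an allocation that is feasible for $d_0=k$. For $h<r$, rival $j_h$ exchanges $i_h$ for $i_{h+1}$. In $x$ she holds a unit of $i_{h+1}$ but not all units of $i_h$. By (1), the exchange changes her value by at least $p(i_{h+1})-p(i_h)$.

Summing up, the welfare rises by at least $v_{i_10}-p(i_1)+p(i_r)$, minus $v_{i_rj_r}$ if the path ends at $j_r$. In that case $v_{i_rj_r}\le p(i_r)$ by (1). In both cases the rise is at least $v_{i_10}-p(i_1)\ge\mu$. ∎

*Proof of Theorem 5.* Sort the bidder's units in an optimal admissible pair by non-increasing margin. Lemma 7 gives

$$\mathrm{OPT}\le\lambda_1+\dots+\lambda_d.\tag{2}$$

Together with Lemma 6, this proves part 2.

For part 1, let $\Lambda=\max_{k\le d}k\lambda_k$, which is at most $\max_kU(k)$. Since $\lambda_k\le\Lambda/k$, the sum in (2) is at most $\Lambda H_d$. For $\mu\in\{1,\dots,v_{\max}\}$, at most $\Lambda/\mu$ of its terms are at least $\mu$, so the sum is also at most $\Lambda H_{v_{\max}}$. Finally, if she holds $k$ units of one object at margin $\mu$, then $k\mu\le k\lambda_k\le\Lambda$ by Lemma 7. Hence $\mathrm{OPT}\le m_0\Lambda$.

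For part 3, let $k'\le k$. By monotonicity, reporting $k'$ leads to prices no higher than reporting $k$. Keeping the best $k'$ of her units shows that $U(k')\ge\frac{k'}kU(k)$. So it suffices to try the demands $\lceil(1+\varepsilon)^h\rceil\le d$ for $h=0,1,\dots$. ∎

The proof also shows that

$$\mathrm{OPT}=\max_{k\le d}U(k)=\max_{k\le d}k\lambda_k\qquad\text{if }m_0=1.\tag{3}$$

## 3 Computing an optimal report

### 3.1 An algorithm for few rivals

However large her demand is, a rival affects the prices that the bidder pays through one number only. For *thresholds* $\pi\in\mathbb Z_+^N$, define

$$p_\pi(i)=\max\Big\{0,\ \max_{j\in N}(v_{ij}-\pi_j)\Big\}.$$

Let $P(\pi)$ be the set of allocations that respect the supplies and demands and satisfy three conditions:

- the bidder holds only units of positive margin at $p_\pi$;
- each rival $j$ holds only units of payoff $\pi_j$ at $p_\pi$;
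- each rival $j$ with $\pi_j>0$ holds exactly $d_j$ units.

No unit gives rival $j$ a payoff above $\pi_j$. So $(p_\pi,x)$ is admissible for every $x\in P(\pi)$.

> **Threshold Algorithm**
>
> **Input:** all supplies, demands and values.
> **Output:** $\mathrm{OPT}$ and a report that attains it.
>
> 1. For each rival $j$, choose one equation of the form $\pi_j=0$, or $\pi_j=v_{ij}$, or $\pi_j=\pi_{j'}+v_{ij}-v_{ij'}$ with $j'\ne j$. Go through all combinations in which the references $j\to j'$ form no cycle and the solution $\pi$ is nonnegative.
> 2. For each such $\pi$, maximize the bidder's utility at $p_\pi$ over $P(\pi)$ by a min-cost flow computation.
> 3. Apply Lemma 4 to the best pair found.

**Theorem 8.** *The Threshold Algorithm runs in time $(mn+1)^n\operatorname{poly}(L)$. It computes $\mathrm{OPT}$ and a report that attains it when ties are broken in the bidder's favor.*

*Proof.* There are $mn+1$ equations per rival, which gives the running time.

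Let $(p,x)$ be an optimal admissible pair. Call rival $j$ *saturated* if she holds $d_j$ units. Let $\pi_j$ be the smallest payoff of her units if she is saturated, and $0$ otherwise. By (1),

$$v_{ij}-\pi_j\ge p(i)\ \text{ if }x_{ij}>0,\qquad v_{ij}-\pi_j\le p(i)\ \text{ if }x_{ij}<b_i.$$

No rival holds all units of an object that the bidder buys. So $p_\pi(i)\le p(i)$ for these objects. Similarly, $x_{ij}>0$ implies $x_{ij'}<b_i$ for $j'\ne j$. Hence $\pi$ satisfies the system

$$\pi_j\le v_{ij}\ \text{ and }\ \pi_j\le\pi_{j'}+v_{ij}-v_{ij'}\quad(x_{ij}>0,\ j'\neq j),\qquad\pi_j\le0\quad(j\text{ not saturated}).$$

This is a feasible system of difference constraints in which every variable is bounded from above. Its component-wise largest solution $\bar\pi\ge\pi$ is a vector of shortest-path distances. The equations of a shortest-path tree form one of the combinations in step 1.

The system says that each rival holds only units of payoff $\bar\pi_j$ at $p_{\bar\pi}$ and is saturated if $\bar\pi_j>0$. Moreover, $p_{\bar\pi}\le p_\pi$. Thus $x\in P(\bar\pi)$, and the bidder pays no more at $p_{\bar\pi}$ than at $p$. ∎

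### 3.2 The exponent is optimal

ETH states that, for some $\sigma>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\sigma\nu})$.

**Theorem 9.** *Consider markets in which the bidder values a single object and every object is valued by at most two buyers.*

1. *It is NP-hard to compute $\mathrm{OPT}$, which here equals $\max_{k\le d}U(k)$.*
2. *Under ETH, there is a constant $c>0$ such that, for every sufficiently large fixed $n$, $\mathrm{OPT}$ cannot be computed against $n$ rivals in time $O(L^{cn})$.*

We first turn networks into markets. For an $s$-$t$-network, let $f(k)$ be the minimum cost of a flow of value $k$. We call $c(k)=f(k)-f(k-1)$ its *marginal costs*. Parallel arcs are allowed.

**Lemma 10.** *Let $G$ be an acyclic network with integral capacities $\kappa_a\geq1$ and integral costs $\gamma_a\ge0$, in which every node lies on an $s$-$t$-path. Let $F$ be its maximum flow value, and let $V>c(F)$ be an integer. Then one can construct a market with one rival per node other than $t$, one object per arc, and one further object $\alpha$, such that the following holds. The bidder values only $\alpha$ and has demand $F$, every object is valued by at most two buyers, and $\lambda_k=V-c(k)$ for all $k\le F$.*

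*Proof.* Regard $\alpha$ as an arc of capacity $F$ from the bidder to $s$, and let $T=\max\{V,\max_a\gamma_a\}$. Object $a$ has supply $\kappa_a$. Its head values it at $T$, unless the head is $t$. Its tail values it at $T-\gamma_a$, except that the bidder values $\alpha$ at $V$. All other values are zero. The demand of a rival is the total capacity of her entering arcs.

Consider an allocation for $d_0=k$. We may assume that each object is held only by its head and its tail. Let $y_a$ be the number of units held by the tail of $a$. If $a$ does not enter $t$, let $z_a$ be its number of unsold units. The unfilled demand of rival $u$ is

$$g_u=\sum_{a\text{ enters }u}(y_a+z_a)-\sum_{a\text{ leaves }u}y_a\ \ge0,$$

and the welfare is

$$T\sum_ud_u+Vy_\alpha-\sum_{a\ne\alpha}\gamma_ay_a-T\sum_ug_u.$$

Decompose $y$ into unit paths. Each path starts with $\alpha$ or at an inflow $z_a$, and it ends at $t$ or in an unfilled demand. Since $T\ge V$ and $\gamma\ge0$, only paths from $\alpha$ to $t$ can contribute a positive amount. These paths form a flow of some value $k'\le k$. They contribute at most $Vk'-f(k')$, which is at most $Vk-f(k)$ because $V>c(F)$.

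Conversely, a min-cost flow of value $k$ defines an allocation with $z=0$ and $g=0$ that attains this bound. Thus $W(k)=T\sum_ud_u+Vk-f(k)$. ∎

Next, we build a network with few nodes whose marginal costs run through many sums. Suppose that we are given $r$ lists $(a_{i,0},\dots,a_{i,q-1})$, $i=1,\dots,r$, of even integers. An *$i$-sum* is a number $\pm a_{1,\ell_1}\pm\dots\pm a_{i,\ell_i}$. Let

$$S=\sum_i\max_\ell|a_{i,\ell}|,\qquad M=8S+4,\qquad h_i=(2q)^i.$$

Fix $\theta\in\{+1,-1\}$. The network $G_0^\theta$ is a single arc $(s_0,t_0)$ of capacity $1$ and cost $M$. We obtain $G_i^\theta$ from $G_{i-1}^\theta$ by adding a new source $s_i$ and a new sink $t_i$. With $h=h_{i-1}$, we add four arcs of capacity $h$ for each $\ell\in\{0,\dots,q-1\}$:

- *straight* arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$, each of cost $A_\ell/2$, where $A_\ell=M(2\ell h+1)+\theta a_{i,\ell}$;
- *crossing* arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$, each of cost $B_\ell/2$, where $B_\ell=M(2\ell h+2h+2i)-\theta a_{i,\ell}$.

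All costs are positive integers. As the flow through $G_i^\theta$ grows, the inner network is filled and emptied $q$ times.

**Lemma 11.** *The network $G_i^\theta$ has maximum flow value $h_i$ and marginal costs $c_i(k)=M(k+i)+\theta e_i(k)$. Here $e_i$ does not depend on $\theta$, and its range is the set of all $i$-sums.*

*Proof.* We use induction, starting with $e_0(1)=0$. Let $\Phi(z)$ be the minimum cost of sending $z$ units over each of the two bundles of straight arcs. Define $\Psi(w)$ in the same way for the crossing arcs. These functions are convex on $[0,qh]$, with slopes $A_\ell$ and $B_\ell$, respectively, on $[\ell h,(\ell+1)h]$.

Suppose a flow of value $x$ sends $y$ units through $G_{i-1}^\theta$. By flow conservation, the two straight bundles carry $x+y$ units in total, and the two crossing bundles carry $x-y$. Splitting both totals evenly gives a flow again, and by convexity it costs no more. Hence

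$$f_i(x)=\min\{\Phi(z)+\Psi(w)+f_{i-1}(z-w)\mid z+w=x\}.$$

A pair $(z,w)$ is optimal if there are subgradients $A$ of $\Phi$ at $z$, $B$ of $\Psi$ at $w$, and $c$ of $f_{i-1}$ at $z-w$ with $A+c=B-c$. This common value is then a subgradient of $f_i$ at $x$. Put $B_{-1}=-\infty$ and $A_q=+\infty$, and let $0\le\ell<q$ and $1\le k\le h$.

*Filling.* For $x\in[2\ell h+k-1,\,2\ell h+k]$, take $w=\ell h$, $A=A_\ell$ and $c=c_{i-1}(k)$. We need $B=A+2c$ to lie in $[B_{\ell-1},B_\ell]$. Without the terms in $\theta$, we have $B=M(2\ell h+2i+2k-1)$, which lies in this interval at distance at least $M$ from both ends. The terms in $\theta$ change these distances by at most $2S<M$. Therefore

$$c_i(2\ell h+k)=A+c=M(2\ell h+k+i)+\theta\big(a_{i,\ell}+e_{i-1}(k)\big).$$

*Emptying.* For $x\in[(2\ell+1)h+k-1,\,(2\ell+1)h+k]$, take $z=(\ell+1)h$, $B=B_\ell$ and $c=c_{i-1}(h+1-k)$. We need $A=B-2c$ to lie in $[A_\ell,A_{\ell+1}]$. Without the terms in $\theta$, we have $A=M(2\ell h+2k)$, and the same argument applies. Therefore

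$$c_i((2\ell+1)h+k)=B-c=M((2\ell+1)h+k+i)-\theta\big(a_{i,\ell}+e_{i-1}(h+1-k)\big).$$

These cases cover all flow values up to $2qh=h_i$, the total capacity leaving $s_i$. The values of $e_i$ are the numbers $\pm(a_{i,\ell}+e)$ with $e$ an $(i-1)$-sum. The $(i-1)$-sums are closed under negation, so these are exactly the $i$-sums. ∎

*Proof of Theorem 9.* We construct a market whose optimum reveals whether $0$ is an $r$-sum. Let $Q=h_r$, $K=4MQ^2$ and $e=e_r$. Join $G_r^{+1}$ and $G_r^{-1}$ in parallel by identifying their sources and their sinks. Add an arc from source to sink with capacity $K$ and cost $Mr+1$.

The marginal costs of a parallel composition are the sorted marginal costs of its parts. So the first $K$ of them equal $Mr+1$. They are followed by the pairs $M(k+r)-|e(k)|$ and $M(k+r)+|e(k)|$ for $k=1,\dots,Q$.

Apply Lemma 10 with $V=M(K/2+r)$. The market has $4r+1$ rivals and $8qr+4$ objects, and its numbers have $O(r\log(2q)+\log M)$ bits. By (3), $\mathrm{OPT}=\max_xx\lambda_x$. There are three cases.

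- For $x\le K$, we have $x\lambda_x\le K(MK/2-1)=MK^2/2-K$.
- For $x=K+2k-1$, we use $k\le K/4$ and obtain
$$x\lambda_x=(K+2k-1)\big(M(K/2-k)+|e(k)|\big)\le MK^2/2-MK/4+2KS=MK^2/2-K.$$
- For $x=K+2k$, we have
$$x\lambda_x=(K+2k)\big(M(K/2-k)-|e(k)|\big)=MK^2/2-2Mk^2-(K+2k)|e(k)|.$$

Since $2Mk^2\le K/2$, it follows that $\mathrm{OPT}\ge MK^2/2-K/2$ if and only if $e(k)=0$ for some $k$. By Lemma 11, this holds if and only if $0$ is an $r$-sum.

For $q=1$ this question is the Partition problem, after doubling its numbers. This proves part 1.

For part 2, we use the sparsification lemma [19] and the textbook reduction from 3-SAT to Partition. Under ETH they give a $\sigma'>0$ such that Partition with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\sigma'\nu})$. Fix $n\ge5$ and let $r=\lfloor(n-1)/4\rfloor\ge n/8$. Following the splitting idea of [21], divide the doubled numbers into $r$ groups of size $\lceil\nu/r\rceil$, padded with zeros. Let list $i$ contain all signed sums of group $i$. Then $0$ is an $r$-sum exactly if the Partition instance is solvable.

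After adding rivals with zero values, we have a market with $n$ rivals. Its size and construction time are $2^{\nu/r}\operatorname{poly}(\nu)$. For $c=\sigma'/9$ and $n\ge1/c$, an $O(L^{cn})$ algorithm would solve Partition in time $2^{8c\nu}\operatorname{poly}(\nu)=O(2^{\sigma'\nu})$, a contradiction. ∎

## 4 Demand reduction has the optimal ratio

**Theorem 12.** *For every $\varepsilon>0$, it is NP-hard to distinguish the following two cases.*

1. *Truthful bidding is optimal, that is, $U(d)=\mathrm{OPT}>0$.*
2. *Some report guarantees more than $(1-\varepsilon)\ln d$ times the truthful utility $U(d)>0$.*

*For every fixed $V\ge2$, the same holds with the factor $H_V-\varepsilon$ for markets with all values in $\{0,\dots,V\}$. Both statements hold even if all numbers are polynomially bounded and every rival has unit demand and values only two objects.*

An algorithm that approximates $\mathrm{OPT}$ within these factors would distinguish the two cases. So Theorems 5 and 12 determine the approximation threshold.

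### 4.1 Margins as prices

A *pricing instance* consists of a set $J$ of items and a list $C$ of consumers. Consumer $c$ has a nonempty set $J_c\subseteq J$ and a budget $\delta_c\in\{1,\dots,V\}$. For $\mu\in\mathbb Z^J$, let $\mu(c)=\min_{i\in J_c}\mu_i$. Consumer $c$ *pays* $\mu(c)$ if $0<\mu(c)\le\delta_c$, and nothing otherwise. The total payment is $\operatorname{rev}(\mu)$.

We associate a market with such an instance, deleting items that lie in no set $J_c$.

- Each item $i$ is an object with supply $|\{c\mid i\in J_c\}|$. Each consumer $c$ has a further object with supply one, her *shelter*.
- For each $c$ and each $i\in J_c$, there is a unit-demand rival $(c,i)$. She values $i$ at $V$ and the shelter of $c$ at $\delta_c$.
- The bidder values all items at $V$ and all shelters at $0$. Her demand is $d=|C|$.

**Lemma 13.**

1. *Consider an admissible pair, and let $\mu_i=V-p(i)$. The bidder's units can be assigned to distinct consumers so that each assigned consumer pays the margin of her unit. In particular, the bidder's utility is at most $\operatorname{rev}(\mu)$.*
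2. *Let $\mu\in\{1,\dots,V\}^J$ and $C'=\{c\mid\mu(c)\le\delta_c\}$. Suppose the bidder reports values $V-\mu_i+1$ for the items, value $0$ for the shelters, and demand $|C'|$. Then in every outcome she gets $|C'|$ units of positive margin, and her utility is at least $\operatorname{rev}(\mu)$.*

*Proof.* For part 1, suppose the bidder holds $x_{i0}>0$ units of $i$, so that $\mu_i>0$. Then at least $x_{i0}$ rivals of the form $(c,i)$ do not get $i$. By (1), each of them holds her shelter, at a payoff of at least $\mu_i$. Hence $\mu_i\le\delta_c$.

If some $i'\in J_c$ had $\mu_{i'}<\mu_i$, the shelter would be the only preferred bundle of rival $(c,i')$. But the shelter is taken, so $\mu_i=\mu(c)$. Each shelter has only one unit, so the consumers obtained in this way are distinct.

For part 2, give item $i$ the price $q(i)=V-\mu_i$, and give the shelter of $c$ the price $\max\{0,\delta_c-\mu(c)\}$. At these prices, rival $(c,i)$ has payoff $\mu_i\ge1$ from $i$ and payoff $\min\{\delta_c,\mu(c)\}\le\mu_i$ from her shelter. Equality holds exactly if $c\in C'$ and $\mu_i=\mu(c)$. The bidder's reported payoff is $1$ on every item.

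For each $c\in C'$, put one such indifferent rival $(c,i)$ into the shelter and give one unit of $i$ to the bidder. Give all other rivals their items. This is an equilibrium. Hence $p^*\le q$, and by Observation 3 the allocation of every outcome is stable at $q$.

In such an allocation, the bidder holds exactly $|C'|$ units of items, and every rival holds her item or her shelter. For each $i$, the bidder holds at most as many units of $i$ as there are sheltered rivals $(c,i)$. At most $|C'|$ rivals are sheltered, so all these bounds are tight. Thus each $c\in C'$ contributes one unit of an item with $\mu_i=\mu(c)$. Since $p^*\le q$, the bidder's true margin on this unit is at least $\mu(c)$. ∎

### 4.2 The gap instance

A *label cover* instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. Its *value* is the largest fraction of edges that receive an allowed pair under one labeling of the vertices.

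**Theorem 14 (Dinur and Steurer [13, Corollary 1.4]).** *For every $c>0$, given a label cover instance of size $\nu$ with $|\Sigma|\le\nu$, it is NP-hard to decide whether its value is $1$ or at most $(\log\nu)^{-c}$.*

We use $c=15$ and call these the *yes* and the *no* case. We assume that $\nu$ is large, and we put $w=\lceil\log\nu\rceil^2$.

**Lemma 15.** *One can construct in polynomial time a set $I$ and a list of $Z\ge w$ pairs $(B,R)$ of subsets of $I$ with the following properties.*

- *In the yes case, some $A\subseteq I$ meets $B$ in all pairs and meets $R$ in at most $Z/w$ pairs.*
- *In the no case, every $A\subseteq I$ meets $B$ but misses $R$ in at most $Z/w$ pairs.*

*Proof.* Add unused labels so that $|\Sigma|\ge w$. An element of $I$ is an edge together with one of its allowed pairs. Let $B_e$ be the set of elements on edge $e$.

A *test* consists of an edge, one of its endpoints $u$, and a label $\sigma$. It stands for the set of all elements of $I$ that give $u$ the label $\sigma$. Pad the $2|E||\Sigma|$ tests with empty tests up to a prime number $P\le4|E||\Sigma|$, and index them by $\mathbb Z_P$. For $\xi,\eta\in\mathbb Z_P$, let $R_{\xi\eta}$ be the union of the tests $\xi+j\eta$ for $j=1,\dots,\lfloor|\Sigma|/w\rfloor$. For random $\xi$ and $\eta$, these tests are uniform and pairwise independent [9]. The list consists of all pairs $(B_e,R_{\xi\eta})$.

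For $A\subseteq I$, let $A(u)$ be the set of labels that elements of $A$ give to $u$. Let $\bar a$ be the average of $|A(u)|$ over a random endpoint of a random edge. A random test meets $A$ with probability between $\bar a/(2|\Sigma|)$ and $\bar a/|\Sigma|$.

In the yes case, let $A$ consist of the elements that agree with a satisfying labeling. Then $A$ meets every $B_e$, and $\bar a=1$. The union bound gives the claim.

In the no case, we may assume that $A$ meets more than a $1/w$ fraction of the sets $B_e$. Suppose that $\bar a<4w^2$. By Markov's inequality, at most a $1/(2w)$ fraction of the edges $uu'$ have $|A(u)|+|A(u')|\ge16w^3$. So more than a $1/(2w)$ fraction have $A\cap B_{uu'}\ne\emptyset$ and $|A(u)||A(u')|\le64w^6$. Labeling each $u$ at random from $A(u)$ then satisfies, in expectation, more than a $1/(128w^7)$ fraction of the edges. This exceeds $(\log\nu)^{-15}$, a contradiction.

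Hence $\bar a\ge4w^2$, and the expected number of tests in $R_{\xi\eta}$ that meet $A$ is at least $w$. By Chebyshev's inequality, $A$ misses $R_{\xi\eta}$ with probability at most $1/w$. ∎

*Proof of Theorem 12.* Let $K\ge V$ be integers, to be chosen below. For $\ell=1,\dots,K$, let

$$\delta_\ell=\min\Big\{V,\Big\lfloor\frac K{K-\ell+1}\Big\rfloor\Big\},\qquad\text{and let}\qquad\Delta=\sum_{\ell=1}^K\delta_\ell=\sum_{y=1}^V\Big\lfloor\frac Ky\Big\rfloor.$$

The items are the elements of $\{1,\dots,K\}\times I$ and one extra item $z$. For each level $\ell$ and each pair $(B,R)$ from Lemma 15, there is a consumer $(\ell,B,R)$ with budget $\delta_\ell$ and set

$$\{z\}\ \cup\ (\{\ell\}\times B)\ \cup\ (\{1,\dots,\ell-1\}\times R).$$

We add $D=\lceil Z\Delta/w\rceil$ consumers with budget $1$ and set $\{z\}$. In the associated market, $d=ZK+D$.

*Truthful bidding.* The truthful report is the report of Lemma 13(2) for $\mu\equiv1$. So it yields $d$ units of positive margin and utility at least $d$. By Lemma 13(1), every consumer is then assigned a unit, including those with set $\{z\}$. Thus the margin on $z$ is $1$. Since $z$ lies in every set, all assigned margins are $1$, and $U(d)=d$.

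*The yes case.* Let $\mu_{(\ell,a)}=\delta_\ell$ for $a\in A$, and let $\mu=V$ on all other items. Consumer $(\ell,B,R)$ pays $\delta_\ell$ whenever $A$ misses $R$. By Lemma 13(2), some report guarantees $(1-1/w)Z\Delta$.

*The no case.* By Lemma 13(1), it suffices to show that $\operatorname{rev}(\mu)\le d$ for every $\mu$. If $\mu_z\le1$, every consumer pays at most $1$, and we are done. Otherwise, the $D$ additional consumers pay nothing.

Fix a pair $(B,R)$. Call level $\ell$ *blocked* if $\mu_i\le\delta_\ell$ for some item $i\in\{z\}\cup(\{1,\dots,\ell\}\times R)$. Suppose $\ell^*$ is the first blocked level. The consumer at level $\ell^*$ pays at most her budget $\delta_{\ell^*}$. Every consumer at a higher level has the blocking item in her set, so she also pays at most $\delta_{\ell^*}$. Together they pay at most $(K-\ell^*+1)\delta_{\ell^*}\le K$.

All remaining consumers of this pair are at unblocked levels. Such a consumer pays only if $A_\ell=\{a\mid\mu_{(\ell,a)}\le\delta_\ell\}$ meets $B$, and $A_\ell$ misses $R$ because her level is unblocked. For each $\ell$, this happens for at most $Z/w$ pairs. Altogether,

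$$\operatorname{rev}(\mu)\le ZK+Z\Delta/w\le d.$$

*Parameters.* If $\Delta/K=o(w)$ as $\nu\to\infty$, then $d=(1+o(1))ZK$. In the yes case, a lie then multiplies the truthful utility by at least $(1-o(1))\Delta/K$.

For fixed $V$, take $K=V!$, so that $\Delta/K=H_V$. For the first statement, take $K=V=Z^{\lceil2/\varepsilon\rceil}$. Then $|\Delta/K-\ln K|\le1$ and $\ln K=O(\log\nu)=o(w)$. Moreover, $\ln d\le(1+\varepsilon/2)\ln K+o(1)$, so the factor exceeds $(1-\varepsilon)\ln d$ for large $\nu$. In both cases, the market and all its numbers have polynomial size. ∎

## 5 Embedding into existing literature

**VCG prices.** It is shown in [15] that prices per object cannot reproduce the VCG payments. The right-hand side of (2) equals $W(d)-W(0)$, which is the bidder's utility under VCG. So no lie gives her more than VCG would, and random demand reduction recovers a $1/H_d$ fraction of that utility.

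**The duplication method.** Replacing buyers by unit-demand copies can raise the minimum Walrasian prices [15]. Applied to the rivals only, it does not change $\mathrm{OPT}$. Indeed, the pairs $(p_\pi,x)$ of Section 3.1 remain admissible for the copies, and merging the copies preserves admissibility. Duplication does, however, replace the exponent $n$ in Theorem 8 by $\sum_{j\in N}d_j$.

**Monotonicity.** In the market of Theorem 9, Lemmas 6 and 7 show that reporting demand $k$ gives $\alpha$ the price $c(k)$. As this one demand grows, the price therefore takes at least

$$Q=\Big(\frac{m-4}{n-1}\Big)^{(n-1)/4}$$

different values. So the monotone price curve of [15] can have very many steps, even with few buyers.

## 6 Conclusion and outlook

A bidder who faces truthful rivals can secure a harmonic fraction of her optimal utility by understating her demand. Unless $\mathrm P=\mathrm{NP}$, no efficient strategy improves this worst-case ratio by a constant factor. Exact optimization is polynomial for every fixed number of rivals, and under ETH the exponent has to grow linearly with that number.

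The hard instances for few rivals use large numbers and admit an approximation scheme by Theorem 5. The hard instances for approximation use many rivals. We do not know whether a constant fraction of $\mathrm{OPT}$ can be achieved in time $g(n)\operatorname{poly}(L)$ for some function $g$. We have also not considered markets in which several buyers reduce their demands at once.
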